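\documentclass[11pt,a4paper]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}

\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}[prop]{Corollary}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{thm}[prop]{Theorem}

\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\Eval}{\mathrm{Eval}}
\newcommand{\hP}{\widehat{P}}

\begin{document}

\title{\bf Services within a Busy Period of a Multi-Server Queue, Dyck Paths and Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the service times in a busy period of a FIFO queue with Poisson arrivals, $K$ servers and capacity $L$. For the M/M/1 queue, Draief and Mairesse expressed their joint law, given the number of customers, by a generating polynomial of Dyck paths. We obtain this law for all $K$ and $L$ and for i.i.d.\ services of arbitrary distribution. When the capacity is infinite, its density with respect to independent services is proportional to a determinant. The entries are signed sums of Dyck polynomials with exponential weights, indexed by forests, and there is only one forest when $K=1$ or $K=\infty$. When the capacity is finite, the density is an explicit sum over labelled Dyck paths. We then show that, for $K\leq 2$ and for $K=\infty$, the unnormalized density can be evaluated in time polynomial in the size of the data, the total work and the number of digits required. The same problem is \#P-hard for every fixed finite $K\geq 3$, provided that $L\geq K+2$.
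\end{abstract}

\renewcommand\abstractname{R\'esum\'e}
\begin{abstract}
Nous d\'eterminons la loi jointe des services d'une p\'eriode d'activit\'e de la file M/G/$K$/$L$ sous la discipline FIFO, sachant le nombre de clients servis. Pour $L=\infty$, elle est donn\'ee par un d\'eterminant construit \`a partir de polyn\^omes de Dyck et de for\^ets. Pour $L$ fini, elle est donn\'ee par une somme sur des chemins de Dyck \'etiquet\'es. Si $K\leq 2$ ou $K=\infty$, la densit\'e non normalis\'ee se calcule en temps polynomial en la taille des donn\'ees, le travail total et le nombre de chiffres demand\'es. Ce calcul est \#P-difficile pour tout $K\geq 3$ fini fix\'e, d\`es que $L\geq K+2$.
\end{abstract}

\smallskip

{\noindent\bf Keywords:} multi-server queue, busy period, Dyck paths, (max,+)-linear systems.

\smallskip

{\noindent\bf AMS classification (2020):} 60K25, 68R05, 68Q17.

\section{Introduction}

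In the M/G/$K$/$L$ queue, customers arrive according to a Poisson process of intensity $\lambda$, bring i.i.d.\ service times of law $G$, and are taken in their order of arrival by $K$ identical servers. A customer who finds $L$ others in the system is lost. A busy period is a maximal interval of time during which the system is not empty. Once we know that a busy period contains $n+1$ customers, their services $\sigma_0,\dots,\sigma_n$ are in general neither independent nor identically distributed. Our purpose is to find their joint law.

Draief and Mairesse solved this problem for $K=1$, $L=\infty$ and exponential services of parameter $\mu$. By \cite[Theorem 4.1]{DM}, the conditional density is
\begin{equation}\label{eq-DM}
\frac{(\lambda+\mu)^{2n+1}}{C_n}\, e^{-(\lambda+\mu)(y_0+\dots+y_n)}\,P_n(y_0,\dots,y_{n-1})\:,
\end{equation}
where $C_n$ is the Catalan number and $P_n$ is a generating polynomial of the Dyck paths of length $2n$. They end their paper with the M/M/$K$, M/M/$\infty$ and M/M/$K$/$L$ queues, for which their argument gives no comparable formula because the paths are not equiprobable. We treat these three models, and we allow any service law.

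We begin with $L=\infty$. The obstacle is that a waiting customer takes the \emph{first} server to become free, so that the dynamics involves minima as well as maxima. We remove the minima by inclusion-exclusion. The $K$-server queue then becomes, trajectory by trajectory, a signed sum of (max,+)-linear systems indexed by forests, and each system contributes one Dyck polynomial (Section~3). This leads to the main result, Theorem~\ref{main}, which gives the law of the services as a determinant for every $K\in\{1,2,\dots,\infty\}$. For the M/M/1 queue the determinant reduces to \eqref{eq-DM}. For finite $L$ we obtain a formula which is explicit but less compact (Section~5).

Then we ask whether the sum over forests, which has exponentially many terms when $2\leq K<\infty$, can be avoided. In a sense made precise in Theorem~\ref{th-complexity}, the density can be evaluated in polynomial time with one, two or infinitely many servers. Its evaluation is \#P-hard for any other fixed number of servers, as soon as there are two waiting places. In these cases no formula as easy to evaluate as \eqref{eq-DM} exists, unless all the problems of \#P are solvable in polynomial time.

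Much is known about the duration of a busy period and about its number of customers: see \cite{taka} for one server, \cite{DO,LS} for infinitely many servers, \cite{AL,ZK} for the duration in the M/M/$K$ queue, and \cite{FG} for the lattice path approach to birth-and-death processes. To our knowledge, the joint law of the individual services had not been obtained for more than one server. Several of our tools are classical. The renewal argument of Section~2 is a version, for prescribed services, of an argument used for infinite-server queues \cite{DO,LS}. The polynomial $P_n$ is the volume polynomial of Pitman and Stanley, and Lemma~\ref{le-poisson} is the Poisson form of a formula for order statistics \cite[Section 2]{PS}. Explicit polynomial expansions for Poisson-driven (max,+)-linear systems were developed in \cite{BS,BHS,AS}. The $K$-server queue, whose recursions can be found in \cite{KW,kriv}, is not such a system, and the forest expansion is what connects it to them. Lastly, it is shown in \cite{MPUZ} that the expected cost of some list scheduling rules is \#P-hard to compute when the processing times are random. In our problem the services are given, and only the arrivals are random.

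\section{The End of a Busy Period}

Fix $1\leq K\leq L\leq\infty$ with $L\geq 2$, and a probability law $G$ on $(0,\infty)$. We write $\Exp(a)$ for the exponential law of parameter $a$. Consider a busy period $B$ which starts at time $a_0=0$. The admitted customers are numbered $0,1,\dots$ in their order of arrival. Customer $k$ arrives at time $a_k$ and begins a service of length $\sigma_k$ at time $b_k$. The $\sigma_k$ are i.i.d.\ of law $G$ and independent of the Poisson process. The \emph{length} $|B|$ is the number of customers served in $B$. It may be infinite, since we make no stability assumption.

It is convenient to freeze the services at given values $\sigma_k=y_k\geq 0$. With $b_{-1}=0$, the FIFO rule reads
\begin{equation}\label{eq-fifo}
b_k=\min\bigl\{t\geq \max(a_k,b_{k-1})\ :\ \#\{i<k: b_i+y_i>t\}<K\bigr\}\:.
\end{equation}
Setting $Z_m=\max_{i\leq m}(b_i+y_i)$, we have $|B|=1+\inf\{m: Z_m\leq a_{m+1}\}$. Let $a'_k$ be the first instant, from $a_k$ on, at which fewer than $L$ of the customers $0,\dots,k$ are present. By the memoryless property, the variables $\tau_k=a_{k+1}-a'_k$ are i.i.d.\ of law $\Exp(\lambda)$. If $L=\infty$, they are the inter-arrival times.

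For $y=(y_0,\dots,y_n)$, let $\Phi(y)$ be the probability that $|B|=n+1$ in the queue with frozen services. This function does not depend on $G$, and by Fubini's theorem
\begin{equation}\label{eq-fubini}
\p\{(\sigma_0,\dots,\sigma_n)\in dy \mid |B|=n+1\}=\frac{\Phi(y)}{p_n}\,G(dy_0)\cdots G(dy_n)\:,
\end{equation}
where $p_n=\p\{|B|=n+1\}=\int\Phi\, dG^{\otimes(n+1)}$. We call $\Phi$ the \emph{unnormalized density}.

The function $\Phi$ is continuous. Indeed, keep the $\tau_k$ fixed and change one $y_i$ by $\delta$. The instants $a'_m$ and $Z_m$ are built from minima and maxima, and they move by at most $|\delta|$. They do not depend on $\tau_m$. So each of the $n+1$ comparisons between $\tau_m$ and $Z_m-a'_m$ changes its outcome with probability at most $2\lambda|\delta|$.

\medskip

From here to the end of Section~4, we assume that $L=\infty$. Let
\begin{equation*}
F(y_0,\dots,y_n)=\p\{Z_n\leq a_{n+1}\}
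\end{equation*}
be the probability that customer $n+1$ finds the system empty. Set $F_{i,j}=F(y_i,\dots,y_j)$ for $i\leq j$, $F_{j+1,j}=1$, and $F_{i,j}=0$ for $i>j+1$.

\begin{lem}\label{le-renewal}
For all $n\geq 0$, we have
\begin{equation}\label{eq-renewal}
F_{0,n}=\sum_{m=0}^{n}\Phi(y_0,\dots,y_m)\,F_{m+1,n}\:,
\end{equation}
and $\Phi(y_0,\dots,y_n)=(-1)^n\det (F_{i,j})_{0\leq i,j\leq n}$.
\end{lem}

\begin{proof}
If $Z_n\leq a_{n+1}$, then $|B|=m+1$ for a unique $m\leq n$. The event $\{|B|=m+1\}$ depends only on $\tau_0,\dots,\tau_m$. On this event the queue starts afresh with customer $m+1$ and is driven by $\tau_{m+1},\tau_{m+2},\dots$ This gives \eqref{eq-renewal}.

In the matrix, subtract $\Phi(y_0,\dots,y_m)$ times row $m+1$ from row $0$, for each $m<n$. By \eqref{eq-renewal}, row $0$ becomes $(0,\dots,0,\Phi(y_0,\dots,y_n))$. The complementary submatrix of its last entry is triangular with ones on the diagonal.
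\end{proof}

\section{Dyck Paths and Forests}

A \emph{Dyck path} of length $2n$ goes from $(0,0)$ to $(2n,0)$ by ascents $(1,1)$ and descents $(1,-1)$, and never passes below the horizontal axis. Let $\alpha_i$ be the number of its ascents which are preceded by exactly $i$ descents. This identifies the set $\D_n$ of these paths with the set of the $\alpha\in\N^n$ of sum $n$ such that $\alpha_0+\dots+\alpha_{k-1}\geq k$ for $1\leq k\leq n$. We use the polynomial $P_n$ of \cite{DM} and a companion $\hP_n$, in which the initial run of ascents carries no weight:
\begin{equation}\label{eq-poly}
P_n(x_0,\dots,x_{n-1})=\sum_{\alpha\in\D_n}\prod_{i=0}^{n-1}\frac{x_i^{\alpha_i}}{\alpha_i!}\:,\qquad
\hP_n(x_0,\dots,x_{n-1})=\sum_{\alpha\in\D_{n+1}}\prod_{i=0}^{n-1}\frac{x_i^{\alpha_{i+1}}}{\alpha_{i+1}!}\:.
\end{equation}
Equivalently, $\hP_n(x)=\int_0^\infty e^{-u}P_{n+1}(u,x)\,du$. We call both of them \emph{Dyck polynomials}. For instance, $\hP_0=1$, $\hP_1=1+x_0$ and $\hP_2=1+x_0+x_1+x_0x_1+x_0^2/2$.

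\begin{lem}\label{le-poisson}
For $M_0\geq\dots\geq M_n\geq 0$, we have
\begin{equation*}
\p\{\tau_k+\dots+\tau_n\geq M_k,\ 0\leq k\leq n\}=e^{-\lambda M_0}\,\hP_n\bigl(\lambda(M_0-M_1),\dots,\lambda(M_{n-1}-M_n)\bigr)\:.
\end{equation*}
\end{lem}

\begin{proof}
View $\tau_n,\ \tau_n+\tau_{n-1},\ \dots$ as the first $n+1$ points of a Poisson process. Let $\beta_k$ be the number of its points in $[M_{k+1},M_k)$, where $M_{n+1}=0$. The $\beta_k$ are independent Poisson variables, and the event under consideration is
\begin{equation}\label{eq-beta}
\beta_k+\dots+\beta_n\leq n-k\:,\qquad 0\leq k\leq n\:.
\end{equation}
This holds if and only if $\beta_n=0$ and $(n+1-\sum_k\beta_k,\beta_0,\dots,\beta_{n-1})\in\D_{n+1}$. Summing the Poisson probabilities gives the formula.
\end{proof}

We now introduce the objects which account for the number of servers. A \emph{$K$-forest} on $\{0,\dots,n\}$ is a sequence of sets $T=(W_0,\dots,W_n)$ built as follows. Start from $V_0=\emptyset$, and at step $k$:
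\begin{itemize}
\item if $|V_k|<K$, take $W_k=\emptyset$;
\item if $|V_k|=K$, take for $W_k$ any non-empty subset of $V_k$;
\item in both cases, set $V_{k+1}=(V_k\setminus W_k)\cup\{k\}$.
\end{itemize}
We always have $|V_k|\leq K$. The elements of $W_k$ are the children of $k$, and $V_k$ is the set of roots just before $k$ is added. We write $i^+=k$ if $i\in W_k$, and $i^+=n+1$ if $i\in V_{n+1}$. Let $\T^K_n$ be the set of these forests, and set
\begin{equation*}
\sgn(T)=\prod_{k\,:\,W_k\neq\emptyset}(-1)^{|W_k|-1}\:.
\end{equation*}
Given $y$, define $M^T_0\geq\dots\geq M^T_n\geq 0$ by
\begin{equation}\label{eq-M}
M^T_{n+1}=0\:,\qquad M^T_k=\max\bigl(M^T_{k+1},\ y_k+M^T_{k^+}\bigr)\:.
\end{equation}

With $T$ we associate a fictitious system, in which services begin in order and each customer waits until its children have left. Its starting times are given by $b^T_{-1}=0$ and
\begin{equation}\label{eq-bT}
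b^T_k=\max\Bigl(a_k,\ b^T_{k-1},\ \max_{i\in W_k}(b^T_i+y_i)\Bigr)\:.
\end{equation}
This recursion is (max,+)-linear. The next lemma says that the true queue is the signed sum of the fictitious ones. Note that neither the index set nor the signs depend on the arrivals or on the services.

\begin{lem}\label{le-forest}
For any arrival times $0=a_0\leq\dots\leq a_n$, any $y\in\R_+^{n+1}$ and any function $f:\R^{n+1}\to\R$, we have
\begin{equation}\label{eq-forest}
f(b_0,\dots,b_n)=\sum_{T\in\T^K_n}\sgn(T)\,f(b^T_0,\dots,b^T_n)\:.
\end{equation}
Furthermore, for every $T\in\T_n^K$,
\begin{equation}\label{eq-longest}
\max_{0\leq i\leq n}(b_i^T+y_i)=\max_{0\leq k\leq n}(a_k+M^T_k)\:.
\end{equation}
\end{lem}

\begin{proof}
For a finite non-empty family of reals $(x_i)_{i\in V}$ and a function $g$, we have
\begin{equation}\label{eq-incl}
g\bigl(\min_{i\in V}x_i\bigr)=\sum_{\emptyset\neq W\subset V}(-1)^{|W|-1}g\bigl(\max_{i\in W}x_i\bigr)\:.
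\end{equation}
To see this, order $V$ so that $x_i$ is non-decreasing, and group the subsets according to their last element. The signs cancel in every group but the first.

We prove \eqref{eq-forest} by induction on $n$, the case $n=0$ being clear. For an arbitrary vector $b'\in\R^n$, let $\psi(b')$ be the right-hand side of \eqref{eq-fifo} for $k=n$, computed with $b'$ in place of $(b_0,\dots,b_{n-1})$. Fix $T'\in\T^K_{n-1}$, and set $b'=(b_0^{T'},\dots,b_{n-1}^{T'})$ and $u=\max(a_n,b'_{n-1})$. If $i<n$ and $i\notin V_n$, then $i$ has a parent in $T'$, so that $b'_i+y_i\leq b'_{n-1}\leq u$. Hence only the elements of $V_n$ matter in the computation of $\psi(b')$.

If $|V_n|<K$, then $\psi(b')=u$. The forest $T'$ has a single extension $T$, which has the same sign and satisfies $b_n^T=u$. If $|V_n|=K$, set $x_i=\max(u,b'_i+y_i)$. Then $\psi(b')=\min_{i\in V_n}x_i$, while the extension with $W_n=W$ satisfies $b^T_n=\max_{i\in W}x_i$, and \eqref{eq-incl} applies. In both cases,
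\begin{equation*}
\sum_{T\text{ extending }T'}\sgn(T)\,f(b^T_0,\dots,b^T_n)=\sgn(T')\,f(b',\psi(b'))\:.
\end{equation*}
We sum over $T'$ and apply the induction hypothesis to the function $b'\mapsto f(b',\psi(b'))$, which does not depend on $T'$. Since $\psi(b_0,\dots,b_{n-1})=b_n$, this gives \eqref{eq-forest}.

Consider now the graph on $\{0,\dots,n+1\}$ with arcs $k\to k+1$ of weight $0$ and arcs $k\to k^+$ of weight $y_k$. The left-hand side of \eqref{eq-longest} equals $\max(b_n^T,\max_{i\in V_{n+1}}(b_i^T+y_i))$. By \eqref{eq-bT}, it is therefore the maximum, over $k\leq n$ and over the paths from $k$ to $n+1$, of $a_k$ plus the weight of the path. By \eqref{eq-M}, the largest weight of such a path is $M_k^T$.
\end{proof}

\section{The Law of the Services with $K$ Servers}

Fix the arrival times, and apply \eqref{eq-forest} to the indicator function of $\{\max_i(b_i+y_i)\leq a_{n+1}\}$. In view of \eqref{eq-longest}, we obtain
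\begin{equation*}
\1\{Z_n\leq a_{n+1}\}=\sum_{T\in\T_n^K}\sgn(T)\,\1\{\tau_k+\dots+\tau_n\geq M^T_k,\ 0\leq k\leq n\}\:.
\end{equation*}
The numbers $M^T_k$ depend only on $T$ and $y$, so Lemma~\ref{le-poisson} gives the expectation of each term. Together with Lemma~\ref{le-renewal} and \eqref{eq-fubini}, this proves our main result.

\begin{thm}\label{main}
Consider the M/G/$K$ queue with infinite capacity, where $1\leq K\leq\infty$. Conditionally on $|B|=n+1$, the vector $(\sigma_0,\dots,\sigma_n)$ has the law
\begin{equation}\label{eq-main}
\frac{(-1)^n}{p_n}\,
\det\begin{pmatrix}
F_{0,0}&F_{0,1}&\cdots&F_{0,n}\\
1&F_{1,1}&\cdots&F_{1,n}\\
&\ddots&\ddots&\vdots\\
0&&1&F_{n,n}
\end{pmatrix}
G(dy_0)\cdots G(dy_n)\:,
\end{equation}
where $F_{i,j}=F(y_i,\dots,y_j)$ and, for every $m\geq 0$,
\begin{equation}\label{eq-F}
F(y_0,\dots,y_m)=\sum_{T\in\T^K_m}\sgn(T)\,e^{-\lambda M_0^T}\,\hP_m\bigl(\lambda(M_0^T-M_1^T),\dots,\lambda(M^T_{m-1}-M^T_m)\bigr)\:.
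\end{equation}
\end{thm}

For the M/M/$K$ queue, the conditional density is thus
\begin{equation*}
D(y_0,\dots,y_n)=\frac{(-1)^n\mu^{n+1}}{p_n}\,e^{-\mu(y_0+\dots+y_n)}\det(F_{i,j})_{0\leq i,j\leq n}\:.
\end{equation*}
For exponential services and any $L$, the constant $p_n$ is read off the embedded chain in the usual way, by pairing each ascent with a descent (see \cite{FG}). Setting $\lambda(h)=\lambda\1\{h<L\}$ and $\mu(h)=\mu\min(h,K)$, it is
\begin{equation}\label{eq-pn}
p_n=\frac{\mu}{\lambda+\mu}\sum_{\pi\in\D_n}\ \prod_{\text{ascents of }\pi}\frac{\lambda(h)\,\mu(h+1)}{(\lambda(h)+\mu(h))(\lambda(h+1)+\mu(h+1))}\:,
\end{equation}
where $h$ is the height at which the ascent ends.

Table 1 lists the terms of \eqref{eq-F} in the first case where there are several.

\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
$W_2$ & $\sgn(T)$ & $M_0^T$ & $M_1^T$ & $M_2^T$\\ \hline
$\{0\}$ & $+$ & $\max(y_0+y_2,y_1)$ & $\max(y_1,y_2)$ & $y_2$\\
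$\{1\}$ & $+$ & $\max(y_0,y_1+y_2)$ & $y_1+y_2$ & $y_2$\\
$\{0,1\}$ & $-$ & $\max(y_0,y_1)+y_2$ & $y_1+y_2$ & $y_2$\\ \hline
\end{tabular}

\smallskip
Table 1. The forests for two servers and three customers.
\end{center}

When $K=\infty$, the only forest is the one without edges, and \eqref{eq-M} gives $M_k^T=\max(y_k,\dots,y_n)$. Each entry of the determinant then consists of a single term:

\begin{cor}\label{co-infty}
In the M/G/$\infty$ queue, the conditional law of the services is \eqref{eq-main} with
\begin{equation*}
F_{i,j}=e^{-\lambda m_{i,j}}\,\hP_{j-i}\bigl(\lambda(m_{i,j}-m_{i+1,j}),\dots,\lambda(m_{j-1,j}-m_{j,j})\bigr)\:,
\end{equation*}
where $m_{k,j}=\max(y_k,\dots,y_j)$.
\end{cor}

For instance, $\Phi(y_0,y_1)=(1+\lambda\max(y_0-y_1,0))\,e^{-\lambda\max(y_0,y_1)}-e^{-\lambda(y_0+y_1)}$.

\medskip

Let us see how \eqref{eq-DM} is recovered. When $K=1$, the only forest is the chain $k^+=k+1$. We get $M_k^T=y_k+\dots+y_n$ and
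\begin{equation*}
F(y_0,\dots,y_n)=e^{-\lambda(y_0+\dots+y_n)}\hP_n(\lambda y_0,\dots,\lambda y_{n-1})\:.
\end{equation*}
Cut a sequence satisfying \eqref{eq-beta} at the first $m$ such that $\beta_0+\dots+\beta_m\leq m$. It splits into an arbitrary element of $\D_m$, the term $\beta_m=0$, and an arbitrary sequence satisfying \eqref{eq-beta} for $k>m$. Therefore, with $\hP_{-1}=1$,
\begin{equation*}
\hP_n(x_0,\dots,x_{n-1})=\sum_{m=0}^nP_m(x_0,\dots,x_{m-1})\,\hP_{n-m-1}(x_{m+1},\dots,x_{n-1})\:.
\end{equation*}
Comparing with \eqref{eq-renewal}, we find $\Phi(y)=\lambda^ne^{-\lambda(y_0+\dots+y_n)}P_n(y_0,\dots,y_{n-1})$, an expression which is implicit in \cite[Section 5]{DM}. For $G=\Exp(\mu)$, \eqref{eq-pn} gives $p_n=C_n\lambda^n\mu^{n+1}/(\lambda+\mu)^{2n+1}$, and we obtain \eqref{eq-DM}.

\section{Queues with a Finite Capacity}

When $L$ is finite, the arrival instants of the admitted customers depend on the services, and Lemma~\ref{le-poisson} no longer suffices. We compute the Laplace transform of $\Phi$ instead, and we invert it. The results of this section hold for every $L$.

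A \emph{history} is a sequence $\omega=(U_0,\dots,U_{2n})$ of non-empty subsets of $\{0,\dots,n\}$, of cardinality at most $L$, with $U_0=\{0\}$ and $|U_{2n}|=1$, subject to the following rule. Let $S_j$ be the set of the $\min(K,|U_j|)$ smallest elements of $U_j$. Then $U_{j+1}$ is obtained from $U_j$ either by inserting the smallest integer not yet used, or by deleting an element of $S_j$. Thus $U_j$ is the set of customers present after $j$ transitions, and $S_j$ is the set of those in service. The heights $|U_j|-1$ form a Dyck path, and a history is such a path with a label on each descent, in the manner of \cite{flaj}. Let $\cH_n$ be the set of histories. We denote by $v_j\in\{0,1\}^{n+1}$ the indicator vector of $S_j$, and we set $\lambda_j=\lambda\1\{|U_j|<L\}$.

Give customer $i$ an independent service of law $\Exp(s_i)$, where $s_i>0$. The probability that $|B|=n+1$ is then $s_0\cdots s_n\int\Phi(y)e^{-\langle s,y\rangle}dy$. It is also the sum of the probabilities of the histories. Each history has $n$ arrivals and, counting the final one, one departure of each customer. The total rate out of its $j$-th state is $\lambda_j+\langle s,v_j\rangle$. Dividing by $s_0\cdots s_n$, we obtain the following extension of \cite[Corollary 4.2]{DM}.

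\begin{prop}\label{pr-laplace}
For $s\in(0,\infty)^{n+1}$, we have
\begin{equation}\label{eq-laplace}
\int_{\R_+^{n+1}}\Phi(y)\,e^{-\langle s,y\rangle}\,dy=\lambda^n\sum_{\omega\in\cH_n}\prod_{j=0}^{2n}\frac{1}{\lambda_j+\langle s,v_j\rangle}\:.
\end{equation}
In the M/M/$K$/$L$ queue, the Laplace transform of $(\sigma_0,\dots,\sigma_n)$ given $|B|=n+1$ is obtained by replacing each $s_i$ with $\mu+s_i$ and multiplying by $\mu^{n+1}/p_n$.
\end{prop}

We invert \eqref{eq-laplace} by the partial fraction method which is standard for exponential splines, see \cite{DP}. Fix a history, and consider the matrix with columns $v_0,\dots,v_{2n}$. In each row the ones are consecutive, so the matrix is totally unimodular: all its minors are $0$ or $\pm1$ \cite[Chapter 19]{schr}. Different rows have their last one in different columns, so its rank is $n+1$.

Call $J\subset\{0,\dots,2n\}$ a \emph{basis} if $(v_j)_{j\in J}$ is a basis of $\R^{n+1}$, and write $y=\sum_{j\in J}t^J_j(y)v_j$. By Cramer's rule, $t_j^J(v_l)\in\{0,1,-1\}$. For a parameter $\varepsilon$, set
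\begin{equation*}
\gamma_j=\lambda_j+2^j\varepsilon\:,\qquad d^J_l=\gamma_l-\sum_{j\in J}t^J_j(v_l)\,\gamma_j\quad(l\notin J)\:.
\end{equation*}
The coefficient of $\varepsilon$ in $d_l^J$ is a non-empty signed sum of distinct powers of $2$, so it is not zero. We denote by $[\varepsilon^0]$ the constant term of a Laurent expansion at $\varepsilon=0$.

\begin{thm}\label{th-finite}
In the M/G/$K$/$L$ queue, the conditional law of the services is \eqref{eq-fubini} with
\begin{equation}\label{eq-finite}
\Phi(y)=[\varepsilon^0]\ \lambda^n\sum_{\omega\in\cH_n}\ \sum_{J}\ \frac{\exp\bigl(-\sum_{j\in J}\gamma_j\,t^J_j(y)\bigr)}{\prod_{l\notin J}d^J_l}\:,
\end{equation}
where $J$ runs over the bases of $\omega$ such that $t^J_j(y)>0$ for all $j\in J$. The formula holds for all $y\in(0,\infty)^{n+1}$ outside the finitely many hyperplanes $t_j^J(y)=0$, and determines $\Phi$ elsewhere by continuity.
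\end{thm}

\begin{proof}
Take $\varepsilon>0$ small enough for all the $d^J_l$ to be non-zero. Fix $\omega$, and set $\ell_j(s)=\gamma_j+\langle s,v_j\rangle$. For a basis $J$ and $l\notin J$, we have
\begin{equation}\label{eq-relation}
1=\frac1{d_l^J}\Bigl(\ell_l-\sum_{j\in J}t_j^J(v_l)\,\ell_j\Bigr)\:.
\end{equation}
If $I\supset J\cup\{l\}$, multiplying $\prod_{j\in I}\ell_j^{-1}$ by \eqref{eq-relation} turns it into a linear combination of similar products over smaller sets, each of which still contains a basis. By iteration, there are constants $\kappa_J$ such that
\begin{equation*}
\prod_{j=0}^{2n}\ell_j^{-1}=\sum_{J\text{ basis}}\kappa_J\prod_{j\in J}\ell_j^{-1}\:,\qquad\text{that is,}\qquad 1=\sum_{J\text{ basis}}\kappa_J\prod_{l\notin J}\ell_l\:.
\end{equation*}
At the point where $\ell_j=0$ for all $j\in J$, only the term of $J$ remains in the last sum, and $\ell_l=d_l^J$. Hence $\kappa_J=1/\prod_{l\notin J}d_l^J$. Since a basis has determinant $\pm1$, the product $\prod_{j\in J}\ell_j^{-1}$ is the Laplace transform of $\prod_{j\in J}\1\{t^J_j(y)>0\}\exp(-\gamma_jt^J_j(y))$.

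Let $\Phi_\varepsilon(y)$ be the expression which follows $[\varepsilon^0]$ in \eqref{eq-finite}. By what precedes and the uniqueness of Laplace transforms, $\Phi_\varepsilon(y)\,dy$ is the sum over $\omega$ of the images of the measures $\lambda^n\exp(-\sum_j\gamma_jt_j)\,dt$ on $\R_+^{2n+1}$ under the maps $t\mapsto\sum_jt_jv_j$. As $\varepsilon$ decreases to $0$, this measure increases to one whose transform is \eqref{eq-laplace}. So $\Phi_{1/r}(y)\to\Phi(y)$ for almost every $y$ as the integer $r$ tends to infinity. For fixed $y$, the function $\Phi_\varepsilon(y)$ is meromorphic in $\varepsilon$, and a finite limit along a sequence must be its constant term. This proves \eqref{eq-finite} almost everywhere. Both sides are continuous outside the hyperplanes.
\end{proof}

For example, for $K=L=2$ and $n=1$ there are two histories, and we get
\begin{equation*}
\Phi(y_0,y_1)=\Bigl(\frac12+\lambda\max(y_0-y_1,0)\Bigr)e^{-\lambda|y_0-y_1|}-\frac12\,e^{-\lambda(y_0+y_1)}\:.
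\end{equation*}

\section{Evaluating the Density}

We choose the unit of time so that $\lambda=1$. For fixed $K$ and $L$, the problem $\Eval(K,L)$ is the following. The input consists of non-negative rationals $y_0,\dots,y_n$, written in binary, and of an integer $N\geq y_0+\dots+y_n$, written in unary. The output is a rational within $2^{-N}$ of $\Phi(y)$. Below, to \emph{compute} a real number means to approximate it with a number of binary digits prescribed in unary. Hardness refers to polynomial-time Turing reductions.

\begin{thm}\label{th-complexity}
(i) If $K\leq2$, with any $L$, or if $K=L=\infty$, then $\Eval(K,L)$ is solvable in polynomial time.

(ii) If $3\leq K<\infty$ and $K+2\leq L\leq\infty$, then $\Eval(K,L)$ is \#P-hard.
\end{thm}

\begin{proof}[Proof of (i)]
For $K=1$, the number of customers left behind by the successive departures is a Markov chain with Poisson transition probabilities, truncated if $L<\infty$. So $\Phi(y)$ is an entry of a product of $n+1$ explicit substochastic matrices of size $O(n)$. For $K=\infty$, each $F_{i,j}$ is the probability of an event of the form \eqref{eq-beta}, and is computed in the same way from the chain of the partial sums of the $\beta_k$. We then use \eqref{eq-renewal}, which multiplies the rounding errors by at most $2^{O(n)}$.

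Let $K=2$. Denote by $\nu_{k,j}(dx)$ the probability that customer $k$ belongs to $B$ and that, just as its service begins, $j$ customers are waiting and the other server has a residual service in $dx$. Here $x=0$ if that server is idle, so that $\nu_{0,0}=\delta_0$ and $\nu_{0,j}=0$ for $j>0$. After a time $t=\min(x,y_k)$, one server is available and the other has the residual service $|x-y_k|$. Meanwhile, the number of waiting customers has gone from $j$ to $l$ with probability
\begin{equation*}
q_{j,l}(t)=\p\{\min(j+\mathrm{Poisson}(t),L-2)=l\}\:.
\end{equation*}
Let $\nu'_{k,l}$ be the image of $\sum_{j\leq l}q_{j,l}(\min(x,y_k))\,\nu_{k,j}(dx)$ under $x\mapsto|x-y_k|$. If $l>0$, the next service begins at once. If $l=0$, the busy period goes on only if a customer arrives before the end of the residual service. Hence
\begin{equation*}
\nu_{k+1,j}(dx)=\nu'_{k,j+1}(dx)+\1\{j=0\}\Bigl(\int_{(x,\infty)}e^{x-z}\,\nu'_{k,0}(dz)\Bigr)dx\:,\qquad
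\Phi(y)=\int e^{-z}\,\nu'_{n,0}(dz)\:.
\end{equation*}
Only the indices $j,l\leq n-k$ are needed at step $k$.

Set $X_0=\{0\}$ and $X_{k+1}=\{0\}\cup\{|x-y_k|:x\in X_k\}$. The set $X_k\subset[0,N]$ has at most $k+1$ points. We claim that $\nu_{k,j}$ consists of atoms in $X_k$ and of a density on $[0,\max X_k]$ which, between two consecutive points of $X_k$, is a linear combination of the functions $x^pe^{cx}$ with integers $0\leq p\leq k+j$ and $|c|\leq k$. This follows by induction. The multiplication by $q_{j,l}$ raises $p$ by at most $l-j$ and $|c|$ by at most $1$, and creates a break point at $y_k$. The map $x\mapsto|x-y_k|$ turns a density $g$, extended by zero, into $g(y_k+x)+g(y_k-x)$, and sends all the break points into $X_{k+1}$. The integration raises $p$ by at most $1$, adds a multiple of $e^x$ on each piece, and creates no break point.

Each step is therefore a linear map between vectors of coefficients of polynomial dimension. Its entries come from the binomial formula and from the primitives of $x^pe^{cx}$. They are computable in polynomial time and bounded by $2^{\mathrm{poly}(n,N)}$. It is thus enough to work with polynomially many digits.
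\end{proof}

For (ii), we first consider three servers which never run out of customers. Let $x\in\R^3$, let $z=(z_1,\dots,z_r)$ be a list of non-negative numbers, and let $s\geq0$. Add $z_1,\dots,z_r$ in turn to a currently smallest coordinate of $x$, and let $x_{(1)}\leq x_{(2)}\leq x_{(3)}$ be the final coordinates. We set
\begin{equation*}
\Gamma(x;z,s)=\min(s,\ x_{(2)}-x_{(1)})\:.
\end{equation*}
The function $\Gamma$ is positively homogeneous in $(x,z,s)$. Since sorting is $1$-Lipschitz for the sup norm, $\Gamma$ is $2$-Lipschitz in $x$.

\begin{lem}\label{le-hard}
Given non-negative rational data $g,z,s$, it is \#P-hard to compute
\begin{equation*}
I(g,z,s)=\int_0^1\Gamma((0,g,u);z,s)\,du\:.
\end{equation*}
\end{lem}

\begin{proof}
Counting the perfect matchings of a bipartite graph is \#P-hard \cite{vali}. Take such a graph, with vertices $0,\dots,v-1$ and edges $1,\dots,m$, where $m\geq1$. If edge $j$ joins $p$ and $q$, set $c_j=(2m+1)^p+(2m+1)^q$. Set also $t=1+\sum_{p<v}(2m+1)^p$. There is no carry in base $2m+1$, so the solutions of
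\begin{equation}\label{eq-match}
1+\sum_{j=1}^m\delta_jc_j=t\:,\qquad\delta\in\{0,1,2\}^m\:,
\end{equation}
are the indicator vectors of the perfect matchings. We construct a list $z$ which reads $\delta$ from the ternary digits $u_1,u_2,\dots$ of $u$, and stores the left-hand side of \eqref{eq-match} in the gap between the first two coordinates.

Let $c=\sum_jc_j$, $\Xi=2c+t+2$, $\rho=1/(8\,\Xi\,9^{m+1})$, $g=\rho(1+c)$ and $\theta_j=3^{-j}$. The list has $m+1$ stages. Stage $j$ consists of six terms equal to $\theta_j$, followed, if $j\leq m$, by the term $\theta_j+\rho c_j$. Call $u$ \emph{good} if its distance to $\theta_{m+1}\Z$ exceeds $\rho\,\Xi$, and fix a good $u\in(0,1)$.

Write the current coordinates as $x_i=X_i+\rho\xi_i$. Initially $X=(0,0,u)$ and $\xi=(0,1+c,0)$; then $X$ receives the $\theta_j$ and $\xi$ receives the $c_j$. We always have $0\leq\xi_i\leq1+2c$ and $\xi_1<\xi_2$. Two different values among the $X_i$ differ by more than $\rho\,\Xi$, so that
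\begin{equation}\label{eq-sep}
X_i<X_l\ \Longrightarrow\ x_l-x_i>\rho(t+1)\:.
\end{equation}
During stage $j$ we have $X_1,X_2\in\theta_j\Z$ and $X_3\notin\theta_j\Z$. It follows that the $x_i$ are in the same order as the \emph{ranks} $r_i=3\lfloor X_i/\theta_j\rfloor+i-1$, which are distinct modulo $3$. Each term of the stage adds $3$ to the smallest rank. Say that the state is \emph{balanced} at scale $\theta_j$ if the ranks are three consecutive integers. This property is preserved by the terms of the stage, and it implies that $\max_i X_i-\min_i X_i\leq\theta_j$. The initial state is balanced at scale $\theta_0$.

Suppose that the state is balanced at scale $\theta_{j-1}$ when stage $j$ begins. The ranks at scale $\theta_j$ then differ by at most $11$. As long as the state is not balanced, the largest rank $r^*$ does not change, and the rank which is raised is smaller than $r^*-3$. This can happen at most three times to each of the two other ranks. So the state is balanced after the first six terms. Let $r_*$ be the smallest rank at that moment. Summing the three ranks gives
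\begin{equation*}
r_*=\sum_i\lfloor X_i/\theta_j\rfloor=\lfloor3^ju\rfloor+6+7\sum_{i=1}^{j-1}3^{j-i}\equiv u_j\pmod 3\:.
\end{equation*}
The smallest coordinate is thus the one of index $u_j+1$. For $j\leq m$, the seventh term changes $\xi_2-\xi_1$ by $(\delta_j-1)c_j$, where $\delta_j=0,2,1$ for $u_j=0,1,2$ respectively.

At the end of the list, we therefore have $\xi_2-\xi_1=1+\sum_j\delta_jc_j$. If $u_{m+1}=0$, then $X_1=X_2<X_3$ and $x_{(2)}-x_{(1)}=\rho(\xi_2-\xi_1)$. Otherwise the smallest $X_i$ is unique, and $x_{(2)}-x_{(1)}>\rho(t+1)$ by \eqref{eq-sep}. Now write $\Gamma_l(u)=\Gamma((0,g,u);z,\rho l)$. For every $u$,
\begin{equation*}
\frac{2\Gamma_t(u)-\Gamma_{t-1}(u)-\Gamma_{t+1}(u)}{\rho}=\max\Bigl(0,\ 1-\Bigl|\frac{x_{(2)}-x_{(1)}}{\rho}-t\Bigr|\Bigr)\in[0,1]\:.
\end{equation*}
For good $u$, this equals $1$ if $u_{m+1}=0$ and \eqref{eq-match} holds, and $0$ otherwise. The other values of $u$ have measure $2\rho\,\Xi\,3^{m+1}=3^{-m-1}/4$. Hence $3^{m+1}$ times the integral of this expression is within $1/4$ of the number of perfect matchings. All the data have polynomial size.
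\end{proof}

Next we reproduce $\Gamma$ inside the queue. Set $\varphi(w)=w$ if $L=\infty$, and $\varphi(w)=1-e^{-w}$ if $L<\infty$.

\begin{lem}\label{le-simul}
Let $3\leq K<\infty$ and $L\geq K+2$. Given non-negative rational data $x,z,s$ of total sum at most $1$, the number
\begin{equation*}
\Lambda(x;z,s)=\E\bigl[\varphi\bigl(\Gamma(x+(0,\tau_0,\tau_0+\tau_1);z,s)\bigr)\bigr]
\end{equation*}
can be computed in polynomial time with an oracle for $\Eval(K,L)$.
\end{lem}

\begin{proof}
Write $\Gamma$ and $\Lambda$ for the above random variable and expectation. Let $H\geq8$ be an integer, $R=2r+3$ and $Y=(R+2)H$. Customers $0,1,2$ receive the services $H+x_1$, $H+x_2$, $2H+x_3$, and customers $3,\dots,K-1$ receive $Y$. The next customers form $R-1$ pairs, with services
\begin{equation*}
(H,2H),\ (H+z_1,2H),\ \dots,\ (H,2H),\ (H+z_r,2H),\ (2H,H),\ (H,2H)\:.
\end{equation*}
Then comes customer $k=K+2(R-1)$, with service $s$. If $L<\infty$, it is followed by $L-K-2$ customers with service $0$. The last customer, numbered $n$, has service $Y$. All the services are at most $Y$.

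Let $\G$ be the event that each of the intervals $(0,H/4)$ and $(qH-H/4,qH)$, $1\leq q\leq R$, contains at least $n$ points of the Poisson process. By Markov's inequality, $\p\{\G^c\}\leq(R+1)2^ne^{-H/8}$. This can be made smaller than the required error with a polynomially bounded $H$.

Suppose that $\G$ holds. Customers $3,\dots,K-1$ hold their servers beyond time $Y$. We claim that, for $1\leq q\leq R$, the three other servers are due to become free, as seen just before time $qH$, at instants
\begin{equation*}
qH+w_1\:,\qquad qH+w_2\:,\qquad(q+1)H+w_3\:,\qquad\text{with } 0\leq w_i<H/2\:.
\end{equation*}
For $q=1$ this holds with $w=x+(0,\tau_0,\tau_0+\tau_1)$. Assume that it holds up to some $q$. There is no departure in $(qH-H/4,qH)$. So at time $qH$ the system is full if $L<\infty$, and customers $0,\dots,n$ have all arrived if $L=\infty$. Since $L\geq K+2$, both customers of the $q$-th pair are waiting if $q<R$. A pair $(H+\zeta,2H)$ changes $w$ into $(\min(w_1,w_2)+\zeta,\,w_3,\,\max(w_1,w_2))$. The pair $(2H,H)$ changes it into $(\max(w_1,w_2),\,w_3,\,\min(w_1,w_2))$. The coordinates stay below $H/4+1$, and the claim follows.

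Thus $(H,2H)$ brings a smallest coordinate of $w$ into the first two positions, and $(H+z_i,2H)$ adds $z_i$ to it. The last two pairs put a largest coordinate in third position. Consequently, on $\G$ we have $b_k\geq RH$ and
\begin{equation}\label{eq-gap}
b_n-b_k=\Gamma\:.
\end{equation}

Let $L<\infty$. Let $\A$ be the event that customer $n$ belongs to $B$ and that no later customer is admitted before $b_n$. On $\A$, the customers $0,\dots,n$ keep the system busy, but not full, from $b_n$ until exactly $b_n+Y$. So $\Phi(y)=e^{-Y}\p\{\A\}$ by the strong Markov property. On $\G$, the customers waiting at time $RH$ are exactly $k,\dots,n$, and the system remains full until $b_k$. Hence $\A$ holds if and only if there is no arrival in $(b_k,b_n)$. The event $\G$, and on it the instants $b_k$ and $b_n$, are determined by the arrivals before $RH$. We deduce that $\p\{\A\cap\G\}=\E[e^{-\Gamma}\1_{\G}]$, and that $|1-e^Y\Phi(y)-\Lambda|\leq\p\{\G^c\}$.

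Let $L=\infty$, so that $n=k+1$. We always have $0\leq b_n-b_k\leq s+\tau_k$. By \eqref{eq-gap} and the Cauchy-Schwarz inequality, $|\E[b_n]-\E[b_k]-\Lambda|\leq3\,\p\{\G^c\}^{1/2}$. It remains to compute $\E[b_l]$ for $l\leq n$. Consider the services $(y_0,\dots,y_{l-1},0^m,Y)$, where $0^m$ stands for $m$ zeros. They give the same $b_l$, and $Z_{l+m}=\max(b_l,a_{l+m})+Y$. By the memoryless property,
\begin{equation*}
1-e^YF(y_0,\dots,y_{l-1},0^m,Y)=\p\{a_{l+m+1}<b_l\}\:.
\end{equation*}
The oracle gives the left-hand side through \eqref{eq-renewal}. The sum over $m\geq0$ of the right-hand side is the mean number of arrivals in $(a_l,b_l)$. Since $b_l$ depends only on $a_0,\dots,a_l$, this sum is $\E[b_l]-l$. Finally $b_l-a_l\leq nY$, so the $m$-th term is at most $2^{-m}e^{nY}$, and polynomially many terms are enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-complexity} (ii)]
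Let $g,z,s$ be as in Lemma~\ref{le-hard}. Let $\eta>0$ be a rational such that $\eta(3+g+s+\sum_iz_i)\leq1$, and set
\begin{equation*}
I_\eta=\frac1\eta\,\E\bigl[\varphi\bigl(\Gamma((0,\eta g+\tau_0,\tau_0+\tau_1);\eta z,\eta s)\bigr)\bigm|\tau_0<\eta^2,\ \tau_1<\eta\bigr]\:.
\end{equation*}
For $\tau$ of law $\Exp(1)$ and bounded $f$, we have $\E[f(\tau)\1\{\tau<h\}]=\E[f(\tau)]-e^{-h}\E[f(\tau+h)]$. Applying this to $\tau_0$ and to $\tau_1$, we express $I_\eta$ as a combination of four values of $\Lambda$, with explicit coefficients of order $\eta^{-4}$. So $I_\eta$ can be computed by Lemma~\ref{le-simul}.

By homogeneity, the argument of $\varphi$ is $\eta\,\Gamma((0,g+\tau_0/\eta,\tau_0/\eta+\tau_1/\eta);z,s)$. Replacing $\varphi$ by the identity changes $I_\eta$ by at most $\eta s^2$. Replacing $\tau_0/\eta$ by $0$ changes it by at most $2\eta$. The conditional density of $\tau_1/\eta$ on $[0,1]$ is at least $1-\eta$, so replacing this variable by a uniform one changes it by at most $\eta s$. Therefore $|I_\eta-I(g,z,s)|\leq\eta(2+s+s^2)$. Taking $\eta$ small enough, with polynomially many digits, we compute $I(g,z,s)$, and Lemma~\ref{le-hard} completes the proof.
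\end{proof}

\paragraph{\bf Conclusion.}
Theorems \ref{main} and \ref{th-finite} give the joint law of the services in the three models mentioned at the end of \cite{DM}. The proofs of Lemmas \ref{le-renewal} and \ref{le-forest} do not use the exponential law of the $\tau_k$. Theorem~\ref{main} therefore remains true for renewal arrivals whenever $p_n>0$, if each weighted Dyck polynomial is replaced by the probability on the left-hand side of Lemma~\ref{le-poisson}. We have not determined the complexity of $\Eval(K,L)$ for $3\leq K<\infty$ and $L\in\{K,K+1\}$. Our reduction needs two waiting places, in order to refill two servers which become free almost simultaneously.

\end{document}
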